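# Superexponentially many KKT regions in multiclass Support Vector Machines with variable margin

Claude

*Autonomous unpublished manuscript*

**Abstract:** The λ-SVM of Rodriguez-Lujan and Huerta is a multiclass Support Vector Machine in which a parameter λ sets the margin of the positive examples. In their single-input analysis of an $L$-class problem, the Karush–Kuhn–Tucker (KKT) conditions stop changing once $\lambda>L-1$. We determine how much of this stability survives for a whole training set. Consider $L\ge3$ classes, some possibly empty, $N$ examples, and a kernel matrix of rank at most $M$, where $12\le M\le N$. For every cost parameter and every interval of margins above $L-1$, the worst-case number of KKT regions is $(2N/M)^{\Theta(M\min\{L,M\})}$. With about $N/8$ classes, it reaches $2^{\Theta(N^2)}$ on separable sets that contain every class, whereas a binary SVM has at most $3^N$ regions. This superexponential growth also occurs with the Gaussian kernel when the cost is large. The general bounds also hold when λ is fixed and the cost varies, which covers the Lee–Lin–Wahba machine without bias terms.

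**MSC 2020 subject classifications:** 68T10, 90C20, 90C31.

**Keywords and phrases:** Multiclass classification, hinge loss functions, Karush–Kuhn–Tucker conditions, solution path, Support Vector Machine.

## 1. Introduction

The solution of a Support Vector Machine (SVM) is a piecewise affine function of its cost parameter and of its margins. Each piece corresponds to one way of satisfying the Karush–Kuhn–Tucker (KKT) conditions. Path-following algorithms for binary [4] and multiclass [8] machines visit these pieces one by one, so their number governs the cost of exact model selection by such methods.

Rodriguez-Lujan and Huerta [15] introduced the multiclass loss functions
$$\Psi_y(f)=[\lambda-f_y]_++\sum_{j\ne y}[1+f_j]_+,\qquad \sum_{j=1}^Lf_j=0,$$
and the associated machine, the λ-SVM. The family is closely related to the losses of Lee et al. [9], Liu and Yuan [11], and Huerta et al. [5], and it is classification calibrated for $\lambda>(L-2)/2$. To choose λ within this domain, they studied one input with distinct class probabilities and negligible regularization. They found that several KKT solutions meet at $\lambda=L-1$ and that no transition occurs above that value. This is one of their reasons for recommending $\lambda=100L$.

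We ask how far this analysis can be extended to several inputs. For binary SVMs, the number of pieces can be exponential in the number $N$ of examples [3], but it never exceeds $3^N$. The λ-SVM has $NL$ multipliers, so the corresponding ceiling is $3^{NL}$. It is not clear that the factor $L$ belongs in the exponent, because all classes share the same $N$ inputs and interact only through one inhibition term. We show that it does belong there until $L$ is comparable to the rank of the kernel matrix, and no further.

Our results are the following.

- **A construction.** For $L\ge3$ and any interval of margins above $L-1$, we give separable training sets with many KKT regions in that interval. With about $N/8$ classes, the label predicted at one fixed input changes $2^{\Omega(N^2)}$ times.
- **A matching upper bound.** For rank at most $M$, with $12\le M\le N$ and empty classes allowed, we determine the worst case up to an absolute constant in the exponent. For hard margins and fixed $M\gg L$, we also determine the leading term of the degree in $N$.
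- **Two extensions.** The construction transfers to Gaussian kernels when every class is used and the cost is large. It also transfers to the path in the cost parameter for every fixed λ.

Section 2 defines KKT regions. Section 3 presents the training sets and compares them with earlier constructions. Section 4 gives the worst-case bounds, Section 5 the extensions, and Section 6 the conclusions. Detailed proofs are in Appendices A–C.

## 2. KKT regions for multiclass Support Vector Machines

Let $\{(x_i,y_i)\}_{i=1}^N$ be a training set with labels in $\{1,\dots,L\}$, and let Φ be the feature map of a kernel. Put $(y_{ij},l_{ij})=(1,\lambda)$ if $j=y_i$, and $(y_{ij},l_{ij})=(-1,1)$ otherwise. Write
$$f_j(x)=\langle w_j,\Phi(x)\rangle,\qquad V_{ij}=y_{ij}f_j(x_i)-l_{ij}.$$
The λ-SVM predicts $\arg\max_jf_j(x)$, where $w$ solves
$$\min_w\ \frac12\sum_j\|w_j\|^2+C\sum_{i,j}[-V_{ij}]_+\qquad\text{s.t.}\quad\sum_jw_j=0.\tag{1}$$
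In [15], the sum-to-zero property is obtained by subtracting the average hyperplane. That formulation is equivalent to (1), since centering the hyperplanes preserves its decision functions and does not increase the norm. We allow $C=\infty$, meaning the *hard margin* constraints $V_{ij}\ge0$, whenever these are feasible. In that case we call the training set *separable*.

The solution is unique. It is characterized by $\sum_jw_j=0$ together with the existence of multipliers $\alpha_{ij}$ and a vector $z$ such that
$$w_j=\sum_i\alpha_{ij}y_{ij}\Phi(x_i)-z,\tag{2}$$
$$0\le\alpha_{ij}\le C,\qquad V_{ij}>0\Rightarrow\alpha_{ij}=0,\qquad V_{ij}<0\Rightarrow\alpha_{ij}=C.\tag{3}$$
For $C=\infty$, the last case is forbidden. Summing (2) over $j$ shows that $z=\frac1L\sum_{i,j}\alpha_{ij}y_{ij}\Phi(x_i)$, which is the inhibition term of [5, 15].

**Definition 1.** *The KKT pattern at λ is the array of signs, in $\{-,0,+\}$, of the numbers $V_{ij}$ at the solution of (1). A KKT region is a nonempty set consisting of all λ with a given pattern.*

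This definition does not depend on the choice of multipliers, which need not be unique.

**Property 2.** *Every KKT region is an interval, possibly a single point. The solution is continuous in λ and affine on each region. If some difference $f_j(x_0)-f_k(x_0)$ alternates strictly in sign at $Q+1$ successive margins, then the interval they span meets at least $Q$ regions. The same holds when λ is fixed and a finite $C$ varies.*

*Proof.* For a fixed pattern, the optimality conditions are linear in $(\lambda,w,\alpha,z)$, and also jointly in $C$ when it is finite. They therefore define a convex set. Its projection onto the parameter is an interval, on which $w$ is affine by uniqueness. Replacing the strict sign conditions by weak ones preserves optimality. Finitely many closed intervals on which $w$ is affine thus cover the parameter range, which gives continuity.

In each of the $Q$ gaps between the given margins, choose a region on which the slope of $f_j(x_0)-f_k(x_0)$ has the sign of its change across that gap. Adjacent gaps give different regions. A region chosen for two nonadjacent gaps would contain a whole gap with the opposite change, which is impossible. □

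## 3. Family of training sets with many KKT regions

The family has three integer parameters. The number of classes that take part in the computation is $m$, each class performs $n$ stages, and each stage multiplies the number of oscillations by $q$.

**Theorem 3.** *Let $L\ge3$, $1\le m\le L-1$, $n\ge1$ and $q\ge2$. Let $L-1<\lambda_0<\lambda_1$ and $C_0>0$. For the linear kernel, there are a separable training set with*
$$N=n(q+1)+4m+2\ \text{ examples in }\ \mathbb R^{2(n+m+1)}$$
*and an input $x_0$ with the following property. For every $C\in[C_0,\infty]$, the predicted class at $x_0$ is unique and alternates between $m$ and $m+1$ at $q^{mn}+1$ successive margins in $[\lambda_0,\lambda_1]$. Hence this interval meets at least $q^{mn}$ KKT regions. The labels that occur are exactly $1,\dots,m+1$.*

*Proof.* The full argument is in Appendix A, and we outline it here. A few *anchor* examples fix some weights of the classifier. Through these weights, every other example imposes inequalities with a common normal but a separate offset for each class. We choose the inequalities so that the weights of one class compute $n$ iterations of a zigzag map with $q$ pieces. The sum-to-zero constraint passes the result to the next class. That class performs $n$ more iterations, on a smaller scale, *using the same examples*. After $m$ classes, the map has been iterated $mn$ times. □

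Take $m=L-1$ and $q=4$, and repeat an example if necessary. For $N\ge4L+3$, we obtain a training set that contains every class and has at least
$$4^{(L-1)\lfloor(N-4L+2)/5\rfloor}$$
regions. For fixed $L\ge5$ and large $N$, this exceeds $3^N$. For $L=5k+1$ and $N=40k+2$, it equals $2^{(N-2)^2/40}$. The interval can be an arbitrarily small neighborhood of $100L$.

### 3.1. Connection with other lower bounds for solution paths

The closest earlier result is due to Gärtner, Jaggi and Maria [3]. They constructed a binary SVM with $N$ examples whose regularization path has $\Omega(2^{N/2})$ pieces. Mairal and Yu [12] showed that the worst-case Lasso path with $p$ variables has exactly $(3^p+1)/2$ pieces. Lee and Cui [8] characterized the regularization path of the machine of Lee et al. [9] and gave an algorithm to follow it. We know of no earlier SVM lower bound that is superexponential in $N$.

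Long paths for general linear programs go back to Klee and Minty [7]. Amenta and Ziegler [1] obtained the optimal order of growth in fixed dimension. These constructions choose the constraint normals freely, so they do not apply directly to (1), where the $NL$ constraints share $N$ inputs. Theorem 4 shows that this restriction lowers the answer when $L\gg M$.

Two of our ingredients are known. Iterated zigzag maps are used to produce many linear pieces in deep networks [14, 16]. Piecewise linear circuits have been simulated by quadratic programs with geometrically separated scales, for example in [2]. What we add is the reuse of the same examples by successive classes, and an upper bound on how often such reuse is possible.

Theorem 3 does not contradict the single-input analysis in [15]. Each of our inputs carries one label, so its pointwise risk has many minimizers. The transitions arise as the regularizer selects among them.

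## 4. Worst-case number of KKT regions

Fix $C\in(0,\infty]$ and $L-1<\lambda_0<\lambda_1$. Let $R(N,L,M)$ be the largest number of KKT regions meeting $[\lambda_0,\lambda_1]$, over all kernels and all training sets of $N$ examples whose kernel matrix has rank at most $M$. Classes may be empty. For the linear kernel, the rank is at most the number of attributes. For any kernel, it is at most the number of distinct inputs.

**Theorem 4.** *For $L\ge3$ and $12\le M\le N$,*
$$\left(\frac{3N}{M}\right)^{M\min\{L,M\}/576}\le R(N,L,M)\le\left(\frac{2eN}{M}\right)^{M\min\{L,12M\}}.$$
*The upper bound holds for all $1\le M\le N$ and counts the regions on the whole λ-axis.*

*Proof.* Apply Theorem 3 with
$$n=\lfloor M/12\rfloor,\qquad m=\min\{L-1,n\},\qquad q=\lfloor N/n\rfloor-8.$$
The construction uses at most $6n<M$ attributes and at most $n(q+7)<N$ examples. Repeating an anchor brings the size to $N$ and does not affect the construction. The lower bound follows from $q\ge12N/M-9\ge3N/M$, $n\ge M/24$ and $m\ge\min\{L,M\}/24$.

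The upper bound is proved in Appendix B. Once the inhibition term $z$ is given, the classes decouple. It is then enough to overlay $L$ convex partitions of a space of dimension $M+1$. □

The lower bound leaves $L-m-1$ classes empty. For finite $C$, one example of each can be added at the origin without changing the solution.

For hard margins, the leading constant in the exponent can also be identified.

**Proposition 5.** *Fix $L\ge3$, $M\ge2L+2$ and $C=\infty$. As $N\to\infty$,*
$$R(N,L,M)=\Omega\big(N^{(L-1)(\lfloor M/2\rfloor-L)}\big),\qquad R(N,L,M)=O\big(N^{\lceil(L-1)M/2\rceil}\big).$$
*The ratio of the two exponents tends to one as $M/L\to\infty$.*

*Proof.* For the lower bound, take $m=L-1$, $n=\lfloor M/2\rfloor-L$ and $q=\Theta(N)$ in Theorem 3.

For the upper bound, different patterns correspond to different faces of the polyhedron $\{(w,\lambda):\sum_jw_j=0,\ V_{ij}\ge0\}$. It is defined by $NL$ inequalities in dimension $P=M(L-1)+1$. Intersect it with a box whose interior meets the relative interior of every face. By the Upper Bound Theorem [13], a polytope of dimension at most $P$ with $J$ facets has $O(J^{\lfloor P/2\rfloor})$ faces, for fixed $P$. □

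## 5. Gaussian kernels and the cost parameter

The experiments in [15] use a Gaussian kernel multiplied by the factor $[1-\|x-x'\|/D]_+^\nu$, where ν is large enough for positive definiteness. Our construction applies to this family when the truncation radius $D$ is large.

**Proposition 6.** *Let $m=L-1$. Theorem 3 remains true for the Gaussian kernel of any prescribed width, except that $C_0$ now depends on the training set. It also remains true for the truncated Gaussian kernel with any fixed admissible ν and any sufficiently large $D$, with $C_0$ depending on the training set and the kernel.*

The same mechanism can be driven by the cost parameter.

**Proposition 7.** *Fix any $\lambda\in\mathbb R$ and $0<C_0<C_1<\infty$, and let $L,m,n,q$ be as in Theorem 3. With one more example and one more attribute, there is a training set for the linear kernel that has at least $q^{mn}$ KKT regions as $C$ ranges over $[C_0,C_1]$. Both bounds of Theorem 4 hold for the path in $C$. These statements also hold when the positive hinge term is omitted, which gives the machine of Lee et al. [9] without bias terms.*

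Both propositions are proved in Appendix C.

## 6. Conclusions

A margin above $L-1$ removes the KKT transitions in the single-input setting of [15], but it gives no such guarantee for a training set. Under the assumptions of Theorem 4, the worst case in any interval of such margins matches the worst case on the whole axis, up to a constant in the exponent. This exponent grows linearly with the number of classes until that number is comparable to the rank. It then saturates, because the classes communicate only through the inhibition term.

These results concern exact solutions, and they bound the work of any method that lists every piece of the path. They do not bound the running time of Sequential Minimal Optimization at a fixed tolerance, nor that of path methods with relaxed KKT conditions [6]. Our examples use widely separated scales, and we do not know whether a polynomial smoothed bound holds, as it does for the Lasso [10]. We also leave open the best constants in Theorem 4, and the case in which $D$ is tied to the Gaussian width as in the experiments of [15].

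## Appendix A: Detailed proof of Theorem 3

Put $d=2n+m+1$ and $\epsilon=1/(4dL)$, and call the classes $j>m+1$ *idle*. We first build an auxiliary system of inequalities and then realize it with training examples.

The unknowns are $v_1,\dots,v_L\in\mathbb R^d$ with $\sum_jv_j=0$. Each coordinate $k$ has an *owner* $o(k)\in\{1,\dots,m+1\}$. The entries $v_{jk}$ with $j\ne o(k)$ are called *free*, and they determine the remaining entries. A *row* $i$ imposes
$$v_{jk_i}\ge\langle a_i,v_j\rangle+b_{ij}+tr_i\qquad\text{for all }j\ne o(k_i).\tag{4}$$
Here $k_i$ is a coordinate, $\|a_i\|_1\le\epsilon$, $r_i\ge0$, and $t$ is a parameter. The offset $b_{ij}$ must be the same for all idle classes. Only the offsets may depend on $j$.

**Lemma 8.** *Suppose that $v^*$ satisfies a system of rows. Suppose also that each free entry of $v^*$ lies in $[1,2]$ and is the left side of an inequality (4) that holds with equality. Then $v^*$ is the unique feasible point of least Euclidean norm.*

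*Proof.* Regard $\frac12\|v\|^2$ as a convex function of the free entries. At $v^*$, its partial derivatives are
$$v^*_{jk}+\sum_{j'\ne o(k)}v^*_{j'k}\in[L,2L].$$
Let $v$ be feasible, and let Δ be the sum of $|v_{jk}-v^*_{jk}|$ over the free entries. Every entry of $v-v^*$, free or not, has absolute value at most Δ. For a free entry, its tight row $i$ gives
$$v_{jk}-v^*_{jk}\ge\langle a_i,v_j-v_j^*\rangle\ge-\epsilon\Delta.$$
The decreases of free entries therefore total at most $dL\epsilon\Delta=\Delta/4$, and the increases total at least $3\Delta/4$. By convexity,
$$\tfrac12\|v\|^2-\tfrac12\|v^*\|^2\ge L\cdot\tfrac34\Delta-2L\cdot\tfrac14\Delta=\tfrac14L\Delta.\qquad\square$$

For $\tau\in[0,1]$, let $Z_q(\tau)$ be the distance from $q\tau$ to the nearest even integer. Then $Z_1(\tau)=\tau$ and $Z_q\circ Z_{q'}=Z_{qq'}$. We can write $Z_q=\phi-\psi$ with
$$\phi(\tau)=q\tau+2\sum_{\substack{0<k<q\\k\text{ even}}}[q\tau-k]_+,\qquad\psi(\tau)=2\sum_{\substack{0<k<q\\k\text{ odd}}}[q\tau-k]_+.$$
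Both functions are convex, so each is the maximum of its affine pieces. Together they have $q+1$ pieces. Their slopes, and their values on $[0,1]$, lie in $[0,q^2]$.

Name the coordinates $g_0,\dots,g_n$, $h_1,\dots,h_n$ and $p_1,\dots,p_m$. Class $k+1$ owns $p_k$, and class $m+1$ owns every $g_s$ and $h_s$. Put $\delta=\epsilon/(2q^2)$, and define
$$\xi_{j,0}=v_{j,g_0}-1,\qquad\xi_{j,s}=v_{j,g_s}-v_{j,h_s}\quad(1\le s\le n).$$
The scale of class $j$ at stage $s$ is $A_{j,s}=\delta^{(j-1)(n+2)+s}$ for $j\le m$, and $A_{j,s}=0$ for idle $j$.

We use three groups of rows. Each row applies to every class except the owner of the coordinate on its left side.

- **Zigzag rows.** For $1\le s\le n$, each piece $\sigma\tau+\omega$ of φ, and each piece $\sigma'\tau+\omega'$ of ψ, we impose
$$v_{j,g_s}\ge1+\delta\sigma\xi_{j,s-1}+A_{j,s}\omega,\qquad v_{j,h_s}\ge1+\delta\sigma'\xi_{j,s-1}+A_{j,s}\omega'.\tag{5}$$
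- **Output rows.** For $1\le k\le m$, we impose
$$v_{j,p_k}\ge1,\qquad v_{j,p_k}\ge\delta\xi_{j,n}+\mathbb I_{[j=k]}.\tag{6}$$
- **Input rows.** We impose
$$v_{j,g_0}\ge1,\qquad v_{j,g_0}\ge1-\delta(v_{j,p_k}+L-1)\quad(1\le k<m),\tag{7}$$
and one *driving row*, whose coefficients are chosen below:
$$v_{j,g_0}\ge b_j+tr.\tag{8}$$

There are $n(q+1)+3m+1$ rows. All have the form (4), since their linear parts have $\ell_1$-norm at most $2\delta q^2=\epsilon$. Every row other than (8) has $r_i=0$.

**Lemma 9.** *Suppose that the right side of (8) equals $1+\tau$ for $j=1$, where $\tau\in[0,1]$, and is nonpositive for the other classes to which it applies. Let $Q=q^{mn}$. Then the least-norm solution $v^*$ of (5)–(8) satisfies*
$$(v^*_{j,p_m})_{j=1}^L=\mathbf 1-L\mathbf e_{m+1}+\delta A_{m,n}Z_Q(\tau)(\mathbf e_m-\mathbf e_{m+1}).\tag{9}$$

*Proof.* Put $\theta_{j,s}=Z_{q^{(j-1)n+s}}(\tau)$ for $j\le m$, and $\theta_{j,s}=0$ for idle $j$. Define the free entries by
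$$v^*_{j,g_0}=1+A_{j,0}\theta_{j,0},\qquad v^*_{j,p_k}=1+\mathbb I_{[j=k]}\,\delta A_{k,n}\theta_{k,n},$$
$$v^*_{j,g_s}=1+A_{j,s}\phi(\theta_{j,s-1}),\qquad v^*_{j,h_s}=1+A_{j,s}\psi(\theta_{j,s-1})\qquad(s\ge1).$$
They lie in $[1,2]$, because $A_{j,0}\le1$ and $A_{j,s}\le\delta\le q^{-2}$ for $s\ge1$. At this point, $\xi_{j,s}=A_{j,s}\theta_{j,s}\in[0,1]$ for $j\ne m+1$. The sum-to-zero constraint gives
$$\xi_{m+1,n}\le0,\qquad v^*_{k+1,p_k}=-(L-1)-\delta A_{k,n}\theta_{k,n}.$$
We check the remaining hypotheses of Lemma 8.

- In (5), the first right side is $1+A_{j,s}(\sigma\theta_{j,s-1}+\omega)$. Its maximum over the pieces of φ is $v^*_{j,g_s}$. The same argument applies to ψ and $h_s$.
- In (6), both inequalities hold. The second is tight for $j=k$, and the first is tight otherwise.
- In (7), the first inequality holds and is tight for idle classes. For $j=k+1$, the second right side is $1+\delta^2A_{k,n}\theta_{k,n}=v^*_{k+1,g_0}$. For other $j$, it is less than one.
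- Row (8) holds and is tight for $j=1$.

Thus $v^*$ is the least-norm solution, and (9) follows from its definition. □

We now convert the rows into examples. For $\lambda\in[\lambda_0,\lambda_1]$, put
$$t=\frac1\lambda,\qquad r=\Big(\frac1{\lambda_0}-\frac1{\lambda_1}\Big)^{-1},\qquad b_1=1-\frac r{\lambda_1},\qquad b_j=-r\quad(j\ne1).$$
Since $t<1$, Lemma 9 applies with $\tau=r(1/\lambda-1/\lambda_1)$. This quantity ranges monotonically over $[0,1]$.

Define $u_1^*,\dots,u_L^*\in\mathbb R^{m+1}$ by $u^*_{kk}=1$ and $u^*_{jk}=-1/(L-1)$ for $j\ne k$. The image of the map $c\mapsto(\langle c,u_j^*\rangle)_j$ is spanned by the vectors $\mathbf e_k-\mathbf 1/L$ with $k\le m+1$. It is therefore the space $\mathcal U$ of sum-to-zero vectors that are constant on the idle classes. As owners are not idle, for each row $i$ we can choose $c_i$ such that
$$\langle c_i,u^*_j\rangle=b_{ij}\qquad\text{for all }j\ne o(k_i).$$

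For $\eta>0$, the training set in $\mathbb R^d\times\mathbb R^{m+1}$ consists of

- an *anchor* $(0,\eta\mathbf e_k)$ with label $k$, for each $k\le m+1$;
- the input $x_i=(a_i-\mathbf e_{k_i},\ \eta c_i)/(r_i+\eta)$ with label $y_i=o(k_i)$, for each row $i$.

This set does not depend on λ, and it has the size and dimension stated in Theorem 3. Write $w_j=\lambda(v_j,u_j/\eta)$.

**Lemma 10.** *For every $\lambda\in[\lambda_0,\lambda_1]$, the hard margin problem is feasible, and its solution satisfies $(v,u)\to(v^*,u^*)$ as $\eta\to0$.*

*Proof.* The objective is proportional to $\|v\|^2+\eta^{-2}\|u\|^2$. The anchors impose $u_{kk}\ge1$ and $u_{jk}\le-t$ for $j\ne k$. These constraints hold at $u^*$ because $t\le1/(L-1)$. Every sum-to-zero $u$ with $\sum_ku_{kk}\ge m+1$ satisfies $\langle u,u^*\rangle=\frac L{L-1}\sum_ku_{kk}\ge\|u^*\|^2$, and hence
$$\|u\|^2\ge\|u^*\|^2+\|u-u^*\|^2.\tag{10}$$

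Put $S_{ij}=v_{jk_i}-\langle a_i,v_j\rangle-\langle c_i,u_j\rangle$, so that $f_j(x_i)=-\lambda S_{ij}/(r_i+\eta)$. The negative and positive constraints of $x_i$ read
$$S_{ij}\ge t(r_i+\eta)\quad(j\ne y_i),\qquad\sum_{j\ne y_i}S_{ij}\ge r_i+\eta.\tag{11}$$

Consider these inequalities at $(v^*,u^*)$ with η replaced by zero. The first ones are exactly (4), so they hold. They imply the last one when $r_i=0$. For the driving row, $L\ge3$ provides a class $j\notin\{1,m+1\}$. This class has $S_{ij}=v^*_{j,g_0}+r\ge r$, so the last inequality holds there too.

Obtain $v^\eta$ from $v^*$ by adding $2\eta$ to every free entry. Each $S_{ij}$ with $j\ne y_i$ increases by at least $2\eta(1-\epsilon(L-1))\ge\eta$. Therefore $(v^\eta,u^*)$ is feasible. By (10), the solution satisfies
$$\|v\|^2+\eta^{-2}\|u-u^*\|^2\le\|v^\eta\|^2.\tag{12}$$
Hence $u\to u^*$ and $v$ stays bounded. Every limit point of $v$ satisfies (4) and has norm at most $\|v^*\|$, so it equals $v^*$. □

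It remains to choose the test input. Let $x_0=(\mathbf e_{p_m},\eta c_0)$. By Lemma 10,
$$f_j(x_0)/\lambda\to v^*_{j,p_m}+\langle c_0,u^*_j\rangle.$$
The choice of $c_0$ lets us add any fixed vector of $\mathcal U$ to (9). We choose it so that the limits for classes $m$ and $m+1$ are, respectively,
$$L-2+\delta A_{m,n}\big(Z_Q(\tau)-\tfrac12\big)\qquad\text{and}\qquad L-2-\delta A_{m,n}\big(Z_Q(\tau)-\tfrac12\big),$$
and the limit for every other class is $-2$.

At $\tau=0,1/Q,\dots,1$, the value $Z_Q(\tau)$ alternates between zero and one. For one sufficiently small η, the hard margin prediction at $x_0$ is therefore unique and alternates at the corresponding $Q+1$ margins.

Finally, multiply all inputs, including $x_0$, by $\rho>0$. The hard margin decision values are unchanged, and the multipliers are divided by $\rho^2$. For large ρ, there are multipliers below $C_0$ at each of the $Q+1$ margins. By (2)–(3), these solutions also solve (1) for every $C\ge C_0$. Property 2 completes the proof of Theorem 3. □

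## Appendix B: Detailed proof of the upper bound in Theorem 4

We use two standard facts.

**Property 11.** *For $J\ge P\ge1$, a family of at most $J$ affine functions on a space of dimension at most $P$ has at most $(2eJ/P)^P$ sign vectors.*

*Proof.* A new nonconstant function splits a sign class into at most three parts, and only if the class meets its zero set. The largest count therefore obeys $F(J,P)\le F(J-1,P)+2F(J-1,P-1)$. This gives $F(J,P)\le\sum_{k\le P}2^k\binom Jk\le(2eJ/P)^P$. □

**Property 12.** *For two disjoint convex subsets of $\mathbb R^P$, there are at most $P$ affine functions whose signs distinguish every point of one set from every point of the other.*

*Proof.* If either set is empty, which is always the case for $P=0$, there is nothing to prove. Otherwise, separate the sets weakly by a hyperplane. Only pairs of points lying on this hyperplane remain to be distinguished, and induction applies within it. □

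We may assume that the feature vectors lie in $\mathbb R^M$. Put $B=2eN/M$.

The KKT pattern is the sign vector of $NL$ affine functions of $(w,\lambda)$. This pair ranges over a space of dimension $M(L-1)+1\le ML$. Property 11 gives at most $B^{ML}$ patterns.

For the bound independent of $L$, fix a class $j$ and a vector $\pi\in\{-,0,+\}^N$. Let $E_{j,\pi}\subseteq\mathbb R^{M+1}$ be the set of pairs $(z,\lambda)$ for which (2)–(3), *for class $j$ alone*, have a solution with $\operatorname{sign}V_{ij}=\pi_i$ for all $i$. These sets have four properties.

- Each is convex, as a projection of a convex set.
- For fixed $j$, they are disjoint. Indeed, (2)–(3) say that $w_j$ is the unique minimizer of $\frac12\|w_j+z\|^2+C\sum_i[-V_{ij}]_+$.
- For fixed $j$, at most $B^{2M}$ are nonempty. This is Property 11, with $J=2N$ and $P=2M$, applied to the functions $V_{ij}$ of $(w_j,\lambda)$.
- All empty classes have the same family of sets, so there are at most $N+1\le2N$ different families.

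Apply Property 12 to every pair of nonempty sets within each family. This produces at most $2N\cdot B^{4M}\cdot2M$ affine functions of $(z,\lambda)$. If two solutions of (1) give the same signs to all these functions, their pairs $(z,\lambda)$ lie in the same $E_{j,\pi}$ for every $j$. They then have the same KKT pattern.

By Property 11 with $P=2M$, the number of patterns is at most $(4eN\,B^{4M})^{2M}$. Since $4eN=2MB\le B^{2M}$, this is at most $B^{12M^2}$. □

## Appendix C: Detailed proofs of Propositions 6 and 7

*Proof of Proposition 6.* Use the training set of Appendix A with $m=L-1$ and $\rho=1$. Fix one of the $Q+1$ margins, and let $w^\circ$ be its linear hard margin solution.

We first allow bias terms, $f_j(x)=\langle w_j,x\rangle+\lambda\beta_j$ with $\sum_j\beta_j=0$. Consider any hard margin feasible pair $(w,\beta)$ with $\|w\|\le\|w^\circ\|$. The anchors give $u_{kk}+\beta_k\ge1$ for all $L$ classes, so $\sum_ku_{kk}\ge L$. Thus (10) and (12) still hold. Moreover, $\beta_k\ge-\|u-u^*\|$ and $\sum_k\beta_k=0$, so $\beta\to0$ as $\eta\to0$.

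The negative constraints now read $S_{ij}\ge(t+\beta_j)(r_i+\eta)$. The argument of Lemma 10 gives $v\to v^*$ along every sequence of such pairs with $\eta\to0$. We can therefore fix η so that, at each of the $Q+1$ margins, *every* such pair makes the required prediction at $x_0$ without ties.

The kernel $\exp(-\gamma\|x-x'\|^2/2)$ has a feature map
$$\Phi(x)=e^{-\gamma\|x\|^2/2}\big(1,\sqrt\gamma\,x,\Phi_2(x)\big),\qquad\|\Phi_2(x)\|^2=e^{\gamma\|x\|^2}-1-\gamma\|x\|^2.$$
Write its weight vectors as $W_j=(\lambda\beta_j,\ w_j/\sqrt\gamma,\ w'_j/\sqrt\gamma)$. On our finitely many inputs, as $\gamma\to0$,
$$f_j(x)=e^{-\gamma\|x\|^2/2}\Big(\lambda\beta_j+\langle w_j,x\rangle+O\big(\sqrt\gamma\,\|w'_j\|\big)\Big).$$
For every $\kappa>1$, the choice $(\beta,w,w')=(0,\kappa w^\circ,0)$ is feasible when γ is small. The Gaussian hard margin solution thus satisfies
$$\limsup_{\gamma\to0}\big(\|w\|^2+\|w'\|^2\big)\le\|w^\circ\|^2.$$
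The anchors bound each $\beta_j$ from below, and the $\beta_j$ sum to zero, so β is bounded. Every limit point of $(w,\beta)$ is therefore a pair of the kind considered above. For one small γ, all $Q+1$ predictions are as required. Rescaling the inputs gives any prescribed width.

For the truncated kernel, discard repeated inputs, so that the Gaussian kernel matrix $K$ is positive definite. The matrix $F$ of decision values minimizes $\operatorname{tr}(F^\top K^{-1}F)$ over a fixed polyhedron. The values at $x_0$ are $k_0^\top K^{-1}F$, where $k_0$ lists the kernel values between $x_0$ and the training inputs. They depend continuously on $(K,k_0)$, so the predictions persist for large $D$.

For either kernel, choose multipliers at the $Q+1$ margins, take $C_0$ larger than all of them, and apply Property 2. □

*Proof of Proposition 7.* Put $\Lambda=\max\{\lambda,L-1\}$, or $\Lambda=L-1$ if the positive term is omitted. The negative constraints imply $f_{y_i}(x_i)\ge L-1$. The hard margin feasible set is therefore the one for margin Λ.

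Build the examples of Appendix A with $t=1/\Lambda$ and with the driving row given by
$$r=0,\qquad b_1=1-\frac{C_0}{C_1-C_0},\qquad b_j=0\quad(j\ne1).$$
Append an attribute that equals one for the driving example and zero for all other inputs, including $x_0$. Multiply all these inputs by ρ. Then add one *soft* example with label 1, whose only nonzero attribute is the new one. Give that attribute the value
$$\frac{\Lambda L}{(L-1)\chi\rho\eta(C_1-C_0)},$$
where $\chi=2$ if the positive term is present and $\lambda>0$, and $\chi=1$ otherwise.

The loss of the soft example is bounded below by an affine function of the form $\text{const}-\chi f_1$. Equality holds when its decision values are close enough to zero and $f_1>0$. Consider the auxiliary problem that uses this affine function for the soft example and hard constraints for all other examples. Write
$$w_j=\frac\Lambda\rho\Big(v_j,\ \frac{u_j}\eta,\ \frac{\zeta_j}\eta\Big).$$
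Up to an additive constant, its objective is $\Lambda^2/(2\rho^2)$ times
$$\|v\|^2+\eta^{-2}\big(\|u\|^2+\|\zeta-\zeta^*\|^2\big),\qquad\zeta^*=\frac{C}{C_1-C_0}\cdot\frac{L\mathbf e_1-\mathbf 1}{L-1}.$$
Its constraints are those of Lemma 10, with $S_{ij}-\zeta_j$ in place of $S_{ij}$ for the driving example. In particular, the optimal $(v,u,\zeta)$ does not depend on ρ.

At $\zeta=\zeta^*$, Lemma 9 applies with $\tau=(C-C_0)/(C_1-C_0)$. As in Lemma 10, the point $(v^\eta,u^*,\zeta^*)$ is feasible, and (12) holds with $\eta^{-2}\|\zeta-\zeta^*\|^2$ added on the left. Hence $(v,u,\zeta)\to(v^*,u^*,\zeta^*)$ as $\eta\to0$. Fix η so that, at the $Q+1$ costs with $\tau=0,1/Q,\dots,1$, the predictions at $x_0$ alternate and $\zeta_1>0$.

Now let ρ grow. The multipliers of the hard constraints and the decision values of the soft example both scale as $\rho^{-2}$. For large ρ, the multipliers are below $C_0$ and the affine lower bound is exact. The auxiliary solutions then solve the original problem, and Property 2 gives $Q$ regions.

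The choice of $n,m,q$ in the proof of Theorem 4 leaves room for the additional example and attribute, so its lower bound carries over. Appendix B applies with $(z,C)$ in place of $(z,\lambda)$, which gives the upper bound. □
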